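# Exact Bias and Variance of Deep ReLU Empirical Risk Minimizers on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In trained neural networks, the measured bias falls with the width, while the variance rises and then falls. The usual models of this effect freeze the hidden layers. We compute both curves for deep ReLU networks with clipped outputs whose layers are *all* trained to a near-global minimum of the squared loss. The target is a stationary Gaussian field in fixed dimension, and the labels carry Gaussian noise. The depth diverges more slowly than any power of the width. We let first the network size, and then the number of samples per unit of capacity, tend to infinity.

In this limit the mean predictor is an explicit linear filter of the target. At a fixed noise level, the bias decreases with width and depth, and the variance stays positive although the generalization gap vanishes. The variance is unimodal for squared-exponential, Matérn and flat band-limited targets, while targets with separated scales can produce any number of peaks. The cause is an inequality that also holds for non-Gaussian targets and at every sample ratio: the variance of a minimizer is at least half the product of its degrees of freedom and the slope of the optimal loss in the capacity.

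## 1. Introduction

The classical account of generalization says that a larger model buys lower bias at the price of higher variance (Geman et al., 1992). Neal et al. (2018) found that the variance of neural networks can instead fall with the width. Yang et al. (2020) showed across many architectures that the bias is monotone and the variance is *unimodal*. They also observed that depth lowers the bias and raises the variance, and that corrupted test inputs mainly affect the bias. Their theory covers a two-layer linear network with a random first layer. They left open why the variance is unimodal, and whether the theory extends to deep nonlinear networks.

Later work gave detailed decompositions for random feature models (d'Ascoli et al., 2020; Adlam & Pennington, 2020). Closest to our question, Lin & Dobriban (2021) proved unimodality results for two-layer networks with a frozen orthogonal first layer. Bhandarkar & Hanin (2026) compute bias and variance after one step of feature learning in deep linear networks. Kim (2027) relates the variance to the response to resampled data, by a replica calculation for convex losses. For convex function classes, Kur et al. (2023) show, under mild assumptions, that the variance of least squares is at most of the minimax order. These analyses do not describe the minimizer of the non-convex loss of a deep network.

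We determine the bias and variance of that minimizer. The target is a stationary Gaussian field with spectral density $S$, observed with Gaussian noise. As in the theory of Yang et al., the sample is a large multiple of the model size; §2 gives the precise limit. The width and depth determine a level $D$, which decreases as the network grows. At any fixed positive noise level, Theorem 1 gives

$$
\mathbf{Bias}^2\to\int\min\Big(S,\frac{D^2}{S}\Big)d\omega,\qquad
\mathbf{Variance}\to\int D\Big(1-\frac DS\Big)_+d\omega. \tag{1}
$$

These limits are the same for every algorithm that nearly minimizes the training loss, including deterministic algorithms with no penalty term. They hold for real weights and for quantized weights. The variance comes from the instability of the minimizer: an arbitrarily small fixed resampling of the label noise already produces all of it.

**Further implications.** Formula (1) gives a sufficient condition for unimodality: the power of the target per octave of frequency should have a single peak. In the same model, random displacement of the test input increases only the bias. Depth lowers the bias, and raises the variance up to the peak. For Matérn targets, the ratio of variance to squared bias tends to half the exponent of the scaling law.

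**Ideas behind the proof.** The sum of the two limits in (1) is the Gaussian distortion-rate function, given by reverse water-filling (Kolmogorov, 1956; Berger, 1971). Our contribution is the division of this sum into bias and variance. A *random* spherical code is known to act like shrinkage plus independent noise (Sakrison, 1968; Kipnis & Reeves, 2021). A network class, however, is fixed, and the only randomness available is a small fluctuation of the data. Theorem 2 shows that optimality forces this fluctuation to be amplified. The effect resembles disorder chaos in spin glasses (Chatterjee, 2014).

As a tool, we need the storage capacity of the networks with its leading constant. We derive it from the counting and bit-extraction methods of Bartlett et al. (1998, 2019), the sawtooth maps of Telgarsky (2016), and Lupanov's (1958) idea of using almost all of a circuit as a table.

## 2. Preliminaries

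### 2.1 Data and the Bias-Variance Decomposition

Fix the dimension $d$. For integers $R$ and $\alpha$, let $\Lambda=[0,R]^d$, $N=R^d$ and $n=\alpha N$. The training set $\mathcal T$ consists of $n$ pairs

$$
x_i\sim\mathrm{Unif}(\Lambda),\qquad y_i=f_0(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\quad\sigma>0,
$$

where the inputs, the noises and $f_0$ are independent. Write $X=(x_i)_{i\le n}$.

The target $f_0$ is a centered stationary Gaussian field on $\mathbb R^d$ with covariance $\kappa(x)=\int S(\omega)e^{2\pi i\omega\cdot x}d\omega$. The density $S\ge0$ is even, bounded and integrable, with $\int S>0$. After rescaling, this is a target on the unit cube with correlation length of order $1/R$, so $N$ measures its complexity.

Let $\langle f,f'\rangle=N^{-1}\int_\Lambda ff'$ and $\langle f,f'\rangle_n=n^{-1}\sum_if(x_i)f'(x_i)$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. An algorithm produces a predictor $\hat f$ from $\mathcal T$ and an independent seed. Following Yang et al., we decompose the risk for a given target and then average over targets. With $\bar f=\mathbb E[\hat f\mid f_0]$,

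$$
\mathbf{Bias}^2=\mathbb E\|\bar f-f_0\|^2,\qquad\mathbf{Variance}=\mathbb E\|\hat f-\bar f\|^2 .
$$

### 2.2 Networks and Training

Let $\mathcal F$ be the class of fully connected ReLU networks with $L$ hidden layers of width $p$, real biases, and output clipped to $[-M,M]$. We treat two kinds of weights. Logarithms are natural.

- **Real weights.** The weights are unconstrained. Put $\mathsf{Cap}=\frac12p^2L^2\log p$.
- **Quantized weights.** Fix $b\ge2$. The incoming weights of each unit are integers in $[-2^{b-1},2^{b-1})$, multiplied by one real scale for that unit. Put $\mathsf{Cap}=bp^2L\log2$.

Up to a term that does not depend on $f$, the training loss is

$$
\ell(f)=\frac1n\sum_i\big(f(x_i)^2-2y_if(x_i)\big).
$$

For an algorithm with values in $\mathcal F$, define the optimization error and the effective noise by

$$
\varepsilon_\alpha=\limsup_{N\to\infty}\mathbb E\Big[\ell(\hat f)-\inf_{\mathcal F}\ell\Big],\qquad s_\alpha=\frac{\sigma^2}{\alpha}.
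$$

**Assumption 1.** As $N\to\infty$, we have $\mathsf{Cap}/N\to\gamma\in(0,\infty)$, $L\to\infty$ and $\log L/\log p\to0$.

**Assumption 2.** The numbers $\sigma$ and $M$ depend only on $\alpha$. As $\alpha\to\infty$,

$$
s_\alpha\to s\in[0,\infty),\qquad M\to\infty,\qquad M^4/\alpha\to0,\qquad\varepsilon_\alpha/s_\alpha\to0 .
$$

The main case is a fixed noise level, for which $s=0$. The case $s>0$ describes heavy label noise. Any algorithm whose optimization error vanishes as $N\to\infty$ has $\varepsilon_\alpha=0$.

We write $\operatorname{Lim}A=a$ for $\lim_{\alpha\to\infty}\limsup_{N\to\infty}|A-a|=0$. Such a statement concerns large networks at a large but fixed ratio of samples to capacity.

## 3. Bias and Variance of Fully Trained Networks

### 3.1 The Limiting Curves

Let $\gamma_s=\frac12\int\log(1+S/s)$, with $\gamma_0=\infty$. If $\gamma<\gamma_s$, let $D>s$ be the unique solution of

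$$
\frac12\int\Big(\log\frac{S(\omega)+s}{D}\Big)_+d\omega=\gamma .
$$

If $\gamma\ge\gamma_s$, let $D=s$. Then $D$ is positive, continuous and nonincreasing in $\gamma$. Define

$$
m(\mu)=\Big(1-\frac D{\mu+s}\Big)_+ .
$$

Inside an integral, $m$ means $m(S(\omega))$. Let $g$ be the field obtained from $f_0$ by the linear filter with frequency response $m(S(\omega))$.

**Theorem 1.** *In the setting of §2, under Assumptions 1 and 2, and for either kind of weights, $\operatorname{Lim}\mathbb E\|\bar f-g\|^2=0$ and*

$$
\operatorname{Lim}\mathbf{Bias}^2=\int(1-m)^2S,\qquad
\operatorname{Lim}\mathbf{Variance}=\int(Dm+sm^2)+2s(\gamma-\gamma_s)_+ .
$$

*For $s=0$ these are the formulas (1).*

The proof is in Appendix C. We denote the two limits by $B(\gamma)$ and $V(\gamma)$.

**Corollary 1 (Monotone bias).** *$B$ is nonincreasing in $\gamma$, and strictly decreasing if $s=0$.*

*Proof.* The function $1-m$ is nondecreasing in $D$, and strictly increasing where $m>0$. If $s=0$, then $D$ decreases strictly from $\|S\|_\infty$ to $0$. ∎

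Call a function *unimodal* if all its superlevel sets are intervals. Put $A(t)=|\{\omega:S(\omega)>t\}|$ and $G(t)=tA(t)$.

**Corollary 2 (Unimodal variance).** *Let $s=0$. Then $V$ is positive, and it tends to $0$ as $\gamma\to0$ and as $\gamma\to\infty$. If $G$ is unimodal, so is $V$. On the other hand, for every $J$ there is a density $S$ for which $V$ has at least $J$ peaks.*

*Proof.* The integrand in (1) is at most $S$, so the limits follow by dominated convergence. By Fubini's theorem, for $c\ge0$,

$$
V=D^2\int_D^\infty G(t)t^{-3}dt,\qquad\frac{V-c}{D^2}=\int_D^\infty\big(G(t)-2c\big)t^{-3}dt. \tag{2}
$$

Suppose that $I=\{G>2c\}$ is an interval. As a function of $D$, the last integral is nondecreasing to the left of $I$, decreasing on $I$, and nonpositive to the right of $I$. If $I$ is empty, it is nonpositive everywhere. Hence $\{V>c\}$ is an interval.

For the last claim, let $S=10^{-j}$ on disjoint symmetric sets of measure $10^j$, for $0\le j<J$, and let $S=0$ elsewhere. Then $V=\sum_j10^jD(1-10^jD)_+$. This is at least $1/4$ at each $D=10^{-j}/2$, and at most $1/9$ at each $D=10^{-j}$. ∎

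Suppose that $S$ is a continuous, strictly decreasing function of $r=|\omega|$. Then $G(S(r))$ is proportional to $r^dS(r)$, the power per octave. This is unimodal for the squared-exponential density $e^{-r^2}$ and for every Matérn density $(1+r^2)^{-\nu-d/2}$.

### 3.2 Connection to the Two-Layer Linear Model

Let $s=0$ and let $S$ be the indicator of a set of measure one. This flat spectrum is the analogue of an isotropic prior. Then

$$
\mathbf{Risk}=e^{-2\gamma},\qquad B=\mathbf{Risk}^2,\qquad V=\mathbf{Risk}\,(1-\mathbf{Risk}).
$$

The linear model of Yang et al., with vanishing ridge, satisfies the last two identities as well. Its variance peaks at half a hidden unit per input dimension. Here the peak is at $\gamma=\frac12\log2$, which is half a bit of capacity per degree of freedom of the target. The causes differ: in the linear model the variance comes from the random first layer, and here it comes from the data.

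## 4. What Shapes the Two Curves?

### 4.1 Corrupted Test Inputs

Suppose that the network receives $x+\delta$ at test time, while the correct answer remains $f_0(x)$. The displacement $\delta$ is independent of everything else and has a fixed law with bounded support.

**Corollary 3 (Displacement adds only bias).** *Under the assumptions of Theorem 1, the limiting variance on displaced inputs is still $V$. The limiting squared bias is*

$$
B+2\int mS\,\big(1-\mathbb E\cos(2\pi\omega\cdot\delta)\big)d\omega .
$$

*Proof.* The cubes $\Lambda$ and $\Lambda+\delta$ differ in a fraction $O(1/R)$ of their volume. The predictor is bounded and $g$ is stationary, so this fraction is negligible. Hence the variance is unchanged, and Theorem 1 lets us replace $\bar f(x+\delta)$ by $g(x+\delta)$. Finally,

$$
\mathbb E\big(g(x+\delta)-f_0(x)\big)^2=\int S\big(1+m^2-2m\,\mathbb E\cos(2\pi\omega\cdot\delta)\big).\qquad∎
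$$

### 4.2 Depth and Label Noise

Width and depth enter only through $\gamma$. When $s=0$ and $G$ is unimodal, a deeper network therefore has lower bias, and its variance grows with depth until the peak is reached. For the flat spectrum, depth raises the variance exactly when the squared bias exceeds the variance. Past the peak, depth lowers both terms. The model thus reproduces the depth effect reported by Yang et al. only before the peak.

Under heavy noise, $s>0$, the bias stops improving at $\gamma_s$. Further capacity is spent on noise, and the variance then grows with slope $2s$.

### 4.3 Smoothness of the Target

**Corollary 4 (Ratio of variance to bias).** *Let $s=0$ and let $S$ be a Matérn density of smoothness $\nu>0$. As $\gamma\to\infty$, we have $B+V\asymp\gamma^{-2\nu/d}$ and $V/B\to\nu/d$.*

*Proof.* As $t\to0$, $A(t)\sim ct^{-a}$ with $a=d/(2\nu+d)$. Therefore

$$
\gamma=\int_D^\infty\frac{A(t)}{2t}dt\sim\frac{cD^{-a}}{2a},\qquad B+V=\int_0^DA(t)\,dt\sim\frac{cD^{1-a}}{1-a}.
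$$

By (2), $V\sim cD^{1-a}/(1+a)$. ∎

For these targets, the bias of a large network dominates its variance whenever the dimension exceeds the smoothness.

## 5. Why the Variance Does Not Vanish

The main step toward Theorem 1 needs neither a Gaussian target nor a large $\alpha$. Let $\Pi$ be an orthogonal projection of $\mathbb R^n$ that depends only on $X$. Let $0<\rho<1$, and let $\xi''$ be an independent copy of $\xi$. Define the partly resampled noise

$$
\xi'=(I-\Pi)\xi+\Pi\big(\rho\xi+\sqrt{1-\rho^2}\,\xi''\big),
$$

and let $\mathcal G$ be the $\sigma$-field generated by $(X,f_0,\xi')$. With $\mathbf f=(\hat f(x_i))_{i\le n}$, put

$$
V_\rho=\mathbb E\big\|\hat f-\mathbb E[\hat f\mid\mathcal G]\big\|_n^2,\qquad
\mathrm{df}=\frac{\mathbb E[\mathbf f^\top\Pi\xi]}{\sigma^2N}.
$$

Thus $V_\rho$ is the variance that remains when the target, the inputs and most of the noise are known. For $\Pi=I$, the quantity $\mathrm{df}$ is the usual number of degrees of freedom (Efron, 2004), per unit volume.

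**Theorem 2.** *Fix $\alpha$, $\sigma$ and $M$, and suppose that Assumption 1 holds. Let $f_0$ be any stationary, mixing, mean-square continuous random field. Then $\mathbb E\inf_{\mathcal F}\ell$ converges to a convex nonincreasing function $\mathcal L_\alpha(\gamma)$. For every algorithm and every $0\le\tau\le-\mathcal L_\alpha'(\gamma-)$,*

$$
\liminf_{N\to\infty}\Big(V_\rho-\frac{1+\rho}4\,\tau\,\mathrm{df}\Big)\ \ge\ -\frac{\tau\,\varepsilon_\alpha}{4(1-\rho)s_\alpha}.
$$

The proof is in Appendix B. If $\varepsilon_\alpha=0$, the lower bound on $V_\rho$ tends to $\tau\,\mathrm{df}/2$ as $\rho\to1$. In contrast, least squares over a closed convex class is 1-Lipschitz in the labels, so it has $V_\rho\le\sigma^2(1-\rho^2)$.

The idea is as follows. A fit that correlates with the noise and yet fluctuates little must carry much information about the resampled part of the noise. Discarding that information costs little loss and frees much capacity. A smaller network could then do almost as well, which the slope of $\mathcal L_\alpha$ forbids.

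**Corollary 5 (A small resampling gives the whole variance).** *Under the assumptions of Theorem 1, let $s=0$ and fix $0\le\varrho<1$. Train $\hat f$ and $\hat f'$ with the same target and inputs, independent seeds if any are used, and jointly Gaussian noise vectors with cross-covariance $\varrho\sigma^2I$. Then $\operatorname{Lim}\frac12\mathbb E\|\hat f-\hat f'\|^2=V$.*

The proof is at the end of Appendix C.

## 6. Conclusion and Discussion

In the model studied here, monotone bias and unimodal variance follow from training a deep nonlinear network to optimality. The variance is governed by the product of two quantities. The degrees of freedom, $\int m$, grow with the network, and the marginal value of capacity, $2D$, shrinks. At a fixed noise level their product vanishes at both ends, and the spectrum of the target decides how many peaks lie between.

The results have three main limitations. We do not show that gradient descent reaches the required optimization error. The limit takes $N\to\infty$ before $\alpha\to\infty$, and we give no rate. Finally, Theorem 1 concerns networks far below the interpolation threshold, so it does not describe the peak that label noise produces at that threshold.

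## References

Adlam, B. and Pennington, J. Understanding double descent requires a fine-grained bias-variance decomposition. NeurIPS, 2020.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Berger, T. *Rate Distortion Theory*. Prentice-Hall, 1971.

Bhandarkar, S. and Hanin, B. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834, 2026.

Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.

d'Ascoli, S., Refinetti, M., Biroli, G., and Krzakala, F. Double trouble in double descent. ICML, 2020.

Efron, B. The estimation of prediction error: covariance penalties and cross-validation. *JASA*, 2004.

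Geman, S., Bienenstock, E., and Doursat, R. Neural networks and the bias/variance dilemma. *Neural Computation*, 1992.

Kim, G. Universal law of double descent from a single eigenvalue. arXiv:2612.47897, 2027.

Kipnis, A. and Reeves, G. Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inf. Theory*, 2021.

Kolmogorov, A. N. On the Shannon theory of information transmission in the case of continuous signals. *IRE Trans. Inf. Theory*, 1956.

Kur, G., Putterman, E., and Rakhlin, A. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

Lin, L. and Dobriban, E. What causes the test error? Going beyond bias-variance via ANOVA. *JMLR*, 2021.

Lupanov, O. B. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.

Neal, B., et al. A modern take on the bias-variance tradeoff in neural networks. arXiv:1810.08591, 2018.

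Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

Sakrison, D. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inf. Theory*, 1968.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. COLT, 2020.

Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.

Yang, Z., Yu, Y., You, C., Steinhardt, J., and Ma, Y. Rethinking bias-variance trade-off for generalization of neural networks. ICML, 2020.

---

## Appendix A. Capacity of the Networks

In Appendices A and B, the numbers $\alpha,\sigma,M$ are fixed and $N\to\infty$. Assumption 1 gives $L=p^{o(1)}$ and $N=p^{2+o(1)}$. Let $[f]$ denote $f$ rounded up to a multiple of $M/\lceil\log p\rceil$. Then $|[f]|\le M$, and $[f]-f\to0$ uniformly.

**Proposition 1 (Counting).** *Fix $c\ge1$. On any set of at most $cN$ points, the functions $[f]$ with $f\in\mathcal F$ have at most $e^{\gamma N+o(N)}$ distinct restrictions, uniformly in the set.*

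*Proof.* The restriction is determined by $n_0$ comparisons "unclipped output $>$ threshold", where we may assume $N\le n_0=O(N\log p)$. We use Warren's bound in the form stated by Bartlett et al. (2019): $k\ge W$ polynomials of degree at most $i$ in $W$ variables have at most $2(2eki/W)^W$ patterns of positivity.

In the quantized case, first fix the integer weights. Let $W_i$ be the number of real parameters in layers $1,\dots,i$. Once the activation patterns of the earlier layers are fixed at all the points, the preactivations of layer $i$ are polynomials of degree at most $i$ in these parameters. So the number of outcomes is at most

$$
\prod_{i=1}^{L+1}2\,(2en_0pi/W_i)^{W_i}.
$$

For real weights, the base is $p^{1+o(1)}$ for $i\ge2$, the first factor is $e^{O(p\log p)}$, and $\sum_iW_i=(\frac12+o(1))p^2L^2$. For quantized weights, $W_i\le2pi$, so the product is $e^{O(pL^2\log p)}=e^{o(N)}$. There are at most $2^{b(p^2L+O(p))}$ choices of integer weights. In both cases the total is $e^{(1+o(1))\mathsf{Cap}}$. ∎

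Let $\psi$ be a fixed square-integrable stationary field independent of $X$. Symmetrization and Massart's finite class lemma, applied to the rounded functions, give

$$
\limsup_{N\to\infty}\ \mathbb E\sup_{f,f'\in\mathcal F}\Big(|\langle f,f'\rangle_n-\langle f,f'\rangle|+|\langle f,\psi\rangle_n-\langle f,\psi\rangle|\Big)=O\Big(\frac{M^2+M}{\sqrt\alpha}\Big). \tag{3}
$$

The constant depends only on $\gamma$ and $\mathbb E\psi(0)^2$.

A *codebook* of side $k\in\mathbb N$ is a finite set $\mathcal C$ of measurable functions $[0,k]^d\to[-M,M]$. Its *rate* is $k^{-d}\log|\mathcal C|$. A *mosaic* equals a translate of some member of $\mathcal C$ on each of the $J=\lfloor R/k\rfloor^d$ complete grid cubes in $\Lambda$, and is zero elsewhere.

**Proposition 2 (Storage).** *Fix $\epsilon>0$ and a codebook of rate less than $\gamma$. For large $N$ there is a set $\Lambda_0\subset\Lambda$ of volume at least $(1-\epsilon)N$ on which every mosaic is uniformly within $\epsilon$ of a member of $\mathcal F$.*

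*Proof.* Let $Q=|\mathcal C|$. By Lusin's theorem, all codewords are continuous on a compact subset of $(0,k)^d$ of relative volume at least $1-\epsilon/2$. Let $\Lambda_0$ be the union of its translates in the complete cubes.

A network of fixed size approximates the map from a codeword number and an offset within a cube to the value of the codeword. It remains to compute the offset and to look up the codeword number in an arbitrary table of $J$ entries from $\{0,\dots,Q-1\}$. No table is needed if $Q=1$, so let $Q\ge2$.

*Addressing.* On a compact set that avoids its jumps, a step function with $q$ steps is an affine combination of $2q$ ReLU units. Step functions with the same jumps can share these units.

Consider a number in $[0,p^3]$ that ranges over a compact set containing no integer. We can peel off its digits from the top, in a base that is a power of two of order $p^{1/3}$. This computes its integer part and binary digits in $O(1)$ layers of width $O(p^{1/3})$. Applied to $(j+\frac12)/P$, the same procedure divides an integer $j$ by $P$.

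Take $P=p-\lceil2p/\log p\rceil$. In this way we compute the offset of $x\in\Lambda_0$ and the index of its cube in the form

$$
j=(\iota P+i_1)P+i_2,\qquad0\le i_1,i_2<P,\qquad 0\le\iota\le J/P^2=p^{o(1)}.
$$

With the same order of depth and width, we compute the bits of $i_1$ and $i_2$, any $O(L\log p)$ Boolean functions of $\iota$, and any $O(L\log p)$ products of two such bits. These control signals are carried through the later layers.

*Reading one weight.* The next $L'=L-O(1)$ layers each contain $P$ storage units. Let $\chi(i)$ list the bits of $i$ followed by their complements. Then $\chi(i)^\top(\mathbf 1-\chi(i'))$ is the Hamming distance between $i$ and $i'$. Starting from $h_0=0$, unit $i$ of storage layer $t$ computes

$$
h_{t,i}=\mathrm{ReLU}\Big(\sum_{i'}A_t(i',i)\,h_{t-1,i'}+c_t-\chi(i)^\top\mathbf c_t\Big).
$$

For real weights, take $A_t(i',i)\in(0,1)$, $a_0=0$ and $a_1=1$. For quantized weights, let $A_t(i',i)$ be any admissible integers, $a_0=2^{b-1}$ and $a_1=4^b$. Given a layer $t_1$ determined by $\iota$, use the control signals

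$$
(c_t,\mathbf c_t)=\begin{cases}\big(1,\ a_1(\mathbf 1-\chi(i_1))\big),&t=t_1,\\ \big(a_0,\ a_1(\mathbf 1-\chi(i_2))\big),&t=t_1+1,\\ \big(0,\ a_1\mathbf 1\big),&\text{otherwise.}\end{cases}
$$

Then $h_t=0$ for $t<t_1$, and $h_{t_1}$ is the indicator vector of $i_1$. In layer $t_1+1$, unit $i_2$ equals $A_{t_1+1}(i_1,i_2)+a_0$ and the other units vanish. All later storage units vanish, because their input from storage is at most $a_1$. Hence

$$
o_t=\sum_ih_{t,i}-\mathbf 1[t=t_1]
$$

equals $A_{t_1+1}(i_1,i_2)+a_0$ at $t=t_1+1$, and is zero at every other $t$.

*Real weights.* Let $q=Q^{e_0}$ be the largest power of $Q$ that is at most $p/\log p$. Let $Z$ be the piecewise linear map of $[0,1]$ with $Z(i/q)=i\bmod2$. It requires $q$ units. Alongside the storage layers, compute $z_0=0$ and $z_t=Z(z_{t-1})+o_t$. For $t>t_1$, the value $z_t$ is the $(t-t_1-1)$-th iterate of $Z$ at the selected weight.

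Each of the $q$ open branches of $Z$ maps onto $(0,1)$. We can therefore choose each weight so that its iterates visit any prescribed finite sequence of open branches.

Let $\iota$ encode a triple $(t_1,t_2,e)$ with $1\le t_1<t_2\le L'$ and $1\le e\le e_0$. A running sum of $\mathrm{ReLU}(z_t-\mathbf 1[t\ne t_2])$ returns $z_{t_2}$. One further layer of $2q$ units gives the $e_0$ base-$Q$ digits $w_1,\dots,w_{e_0}$ of its branch number. Then $\sum_{e'}\mathrm{ReLU}(w_{e'}-Q\,\mathbf 1[e'\ne e])$ selects $w_e$.

The width never exceeds $p$. The number of freely chosen table entries is

$$
P^2\binom{L'}2e_0=(1-o(1))\frac{\mathsf{Cap}}{\log Q}>J .
$$

*Quantized weights.* Put $e_0=\lceil\log Q/(b\log2)\rceil$. We may assume that $e_0b\log2<\gamma k^d$, by replacing $\mathcal C$ at the outset with the set of all its mosaics on a large cube.

Split the storage layers into $e_0$ consecutive segments, and run the reading procedure separately in each, with $\iota$ encoding $t_1$. Segment $e$ stores the $e$-th base-$2^b$ digit of every entry, and the running sum of $o_t$ returns it. The table holds $P^2(\lfloor L'/e_0\rfloor-1)>J$ entries. All other weights in these layers are $0$ or $\pm1$.

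The parts before and after storage have bounded depth and width $O(p^{1/3})$. There we implement each real edge $a\mapsto wa$ by the two units $\mathrm{ReLU}(\pm wa)$, using their scales. This doubles the depth of these parts and gives width $O(p^{2/3})$. ∎

## Appendix B. Proof of Theorem 2

Take a Poisson process of intensity $\alpha$ on $\mathbb R^d$, labelled as in §2.1. Let $\mathcal P_k$ be its restriction to $[0,k]^d$, and put

$$
\ell_k(f)=\frac1{\alpha k^d}\sum_{(x,y)\in\mathcal P_k}\big(f(x)^2-2yf(x)\big).
$$

We can turn $\mathcal T$ into a copy of $\mathcal P_R$ by deleting points or adding fresh ones, $O(\sqrt n)$ of them in expectation. Under this coupling,

$$
\mathbb E\sup_{|f|\le M}|\ell(f)-\ell_R(f)|\to0. \tag{4}
$$

For $r>0$, define $\mathcal L_\alpha(r)$ as the infimum of $\mathbb E\min_{f\in\mathcal C}\ell_k(f)$ over all $k$ and all codebooks of side $k$ and rate less than $r$. This function is bounded and nonincreasing. Tiling the two halves of a large cube with two codebooks shows that it is midpoint convex. It is therefore convex and continuous.

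**Proposition 3 (Coding bounds).**

*(a) $\limsup_N\mathbb E\inf_{\mathcal F}\ell\le\mathcal L_\alpha(\gamma)$.*

*(b) Let $F:[0,k]^d\to[-M,M]$ be a random function that is either continuous or drawn from a finite set of measurable functions. If $I(\mathcal P_k;F)\le rk^d$ with $r>0$, then $\mathbb E\ell_k(F)\ge\mathcal L_\alpha(r)$.*

*Proof.* (a) Fix a codebook of rate less than $\gamma$, and choose the best codeword in each cube. The network given by Proposition 2 changes the expected loss by $O(\epsilon)$, because $\Lambda_0$ is deterministic. Now use (4).

(b) We use the source coding theorem for ergodic sources (Berger, 1971, §7.2), in the following form. Consider a stationary ergodic source and a nonnegative distortion that has finite mean for some fixed reproduction letter. Suppose that one source letter can be coupled to a reproduction with mutual information at most $I_0$ and mean distortion $d_0$. Then for every $\epsilon>0$ there is a block code, of some length $j$, with at most $e^{j(I_0+\epsilon)}$ words and mean distortion at most $d_0+\epsilon$ per letter.

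Our letters are the data in consecutive cubes of side $k$ along one axis. They form an ergodic sequence, since $f_0$ and the marked Poisson process are independent and mixing. The distortion is $\sum(y-f(x))^2$, and the fixed reproduction is $f=0$. Stacking $j^{d-1}$ copies of the block code gives a codebook of side $jk$. Let $\epsilon\to0$ and use the continuity of $\mathcal L_\alpha$. ∎

**Proposition 4 (Cost of stability).** *For every algorithm, every $\beta\in\mathbb R$ and every $0\le\tau\le-\mathcal L_\alpha'(\gamma-)$,*

$$
\mathbb E\ell(\hat f)+2(1-\rho)s_\alpha\,\mathrm{df}\ \ge\ \mathcal L_\alpha(\gamma)+\tau(1-\rho^2)s_\alpha\Big(\beta\,\mathrm{df}-\frac{\beta^2}2V_\rho\Big)-o(1).
$$

*Proof.* Divide $\Lambda$ into cells of side $h$, where $1/h\in\mathbb N$. Let $\eta$ denote any error term with $\lim_{h\to0}\limsup_N|\eta|=0$.

*Step 1: a finite description of the network.* For each cell $c$, let $U_c$ be the first training input in $c$, or an independent uniform point of $c$ if there is none. Let $\mathbf c=(c_i)$ list the cells of the inputs. Given $\mathbf c$, the points $U_c$ are independent and uniform in their cells. Also, $\xi'$ is $\mathcal N(0,\sigma^2I)$ given $(X,U,f_0)$. So $U=(U_c)$ is independent of $(\mathbf c,f_0,\xi')$. It plays the role of the supersample of Steinke & Zakynthinou (2020).

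Let $F$ be the step function that equals $[\hat f](U_c)$ on each cell $c$, and let $\mathbf F=(F(x_i))_i$. Proposition 1 gives $H(F\mid U)\le\gamma N+o(N)$. An input fails to be the first in its cell with probability at most $\alpha h^d$. Therefore

$$
n^{-1}\mathbb E|\mathbf F-\mathbf f|^2=\eta. \tag{5}
$$

*Step 2: a second data set.* Draw fresh points $\tilde x_i$ uniformly in $c_i$, with labels $f_0(\tilde x_i)+\xi_i'$. This sample has the law of $\mathcal T$. Convert it as in (4) into a copy $\tilde{\mathcal P}$ of $\mathcal P_R$, with loss $\tilde\ell$.

We have $F(\tilde x_i)=F(x_i)$ and $\xi-\xi'=(1-\rho)\Pi\xi-\sqrt{1-\rho^2}\,\Pi\xi''$. The vector $\xi''$ is independent of $(X,\mathbf f,\mathbf F)$. So (4), (5) and mean-square continuity give

$$
\mathbb E\tilde\ell(F)=\mathbb E\ell(\hat f)+2(1-\rho)s_\alpha\,\mathrm{df}+\eta. \tag{6}
$$

The set $\tilde{\mathcal P}$ is built from $(\mathbf c,f_0,\xi')$ and fresh randomness. By data processing and the independence of $U$,

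$$
\begin{aligned}
I(\tilde{\mathcal P};F)&\le I(\mathbf c,f_0,\xi';F\mid U)\\
&\le H(F\mid U)-H(F\mid U,\mathcal G)\\
&\le\gamma N+o(N)-H(\mathbf F\mid\mathcal G).
\end{aligned}
$$

For the last step, note that $\mathbf F$ is a function of $(F,X)$. Given $\mathcal G$, it is independent of the points $U_c$ in empty cells, and $X$ determines the other points of $U$.

By convexity, $\mathcal L_\alpha(r)\ge\mathcal L_\alpha(\gamma)+\tau(\gamma-r)$ for $r\le\gamma$. Proposition 3(b) with $k=R$, together with continuity at $\gamma$, now yields

$$
\mathbb E\tilde\ell(F)\ge\mathcal L_\alpha(\gamma)+\tau H(\mathbf F\mid\mathcal G)/N-o(1). \tag{7}
$$

*Step 3: a lower bound on the entropy.* We use the variational argument of Russo & Zou (2016). Let

$$
\mathbf e=\Pi(\xi-\rho\xi')=(1-\rho^2)\Pi\xi-\rho\sqrt{1-\rho^2}\,\Pi\xi'' .
$$

Given $X$, this vector is jointly Gaussian with $\xi'$ and uncorrelated with it. So given $\mathcal G$ it is $\mathcal N(0,\sigma^2(1-\rho^2)\Pi)$.

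Put $\mathbf F^\circ=\mathbf F-\mathbb E[\mathbf F\mid\mathcal G]$. Apply the Donsker–Varadhan inequality to the law of $\mathbf e$ given $(\mathbf F,\mathcal G)$, with the linear test function $(\beta/\alpha)\,\mathbf e^\top\mathbf F^\circ$. This gives

$$
H(\mathbf F\mid\mathcal G)\ge I(\mathbf e;\mathbf F\mid\mathcal G)\ge\frac\beta\alpha\mathbb E[\mathbf e^\top\mathbf F^\circ]-\frac{\beta^2\sigma^2(1-\rho^2)}{2\alpha^2}\mathbb E|\mathbf F^\circ|^2 .
$$

Here $\mathbb E[\mathbf e^\top\mathbf F^\circ]=\mathbb E[\mathbf e^\top\mathbf F]=(1-\rho^2)\mathbb E[\mathbf F^\top\Pi\xi]$. By (5),

$$
H(\mathbf F\mid\mathcal G)/N\ge(1-\rho^2)s_\alpha\Big(\beta\,\mathrm{df}-\frac{\beta^2}2V_\rho\Big)+\eta .
$$

Combine this with (6) and (7), and let $h\to0$. ∎

*Proof of Theorem 2.* With $\Pi=0$ and $\tau=0$, Proposition 4 gives $\liminf_N\mathbb E\ell(\hat f)\ge\mathcal L_\alpha(\gamma)$ for every algorithm. Apply this to a minimizer up to error $1/N$. Together with Proposition 3(a), this proves the convergence of the optimal loss.

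The inequality is trivial if $\tau=0$. Otherwise, insert $\mathbb E\ell(\hat f)\le\mathcal L_\alpha(\gamma)+\varepsilon_\alpha+o(1)$ in Proposition 4, divide by $(1-\rho)s_\alpha$, and take $\beta=4/((1+\rho)\tau)$. We obtain

$$
2\,\mathrm{df}-\frac{8V_\rho}{(1+\rho)\tau}\le\frac{\varepsilon_\alpha}{(1-\rho)s_\alpha}+o(1).
$$

Rearrange and use $1+\rho\le2$. ∎

## Appendix C. Proof of Theorem 1

The target is now Gaussian. Since $S\in L^1\cap L^\infty$, the covariance $\kappa$ is continuous, square-integrable, and vanishes at infinity. Hence $f_0$ is mean-square continuous and mixing, and Theorem 2 applies. From here on, $o(1)$ and convergence refer to $\operatorname{Lim}$ unless another limit is named.

Put $u=D-s\ge0$ and

$$
\mathcal E(\gamma)=\int(S-u)_++2s(\gamma-\gamma_s)_+ .
$$

Since $(S-u)_+=m(S+s)$ and $m(1-m)(S+s)=mD$, the claimed variance is

$$
V=\mathcal E-\int m^2S. \tag{8}
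$$

For $\gamma\le\gamma_s$ we have $\gamma=\int_u^\infty\frac{A(t)}{2(t+s)}dt$ and $\mathcal E=\int_u^\infty A(t)\,dt$. Beyond $\gamma_s$, the function $\mathcal E$ is linear with slope $2s$. So $\mathcal E$ is continuous, and for $\delta>0$,

$$
\mathcal E(\gamma+\delta)-\mathcal E(\gamma)\ge2\delta\,D(\gamma+\delta). \tag{9}
$$

Note also that $m(\mu)\le\mu/D$, and that $m(\mu)/\mu$ extends continuously to $[0,\infty]$.

Let $K=(\kappa(x_i-x_j)/\alpha)_{i,j}$, with eigenvalues $\mu_j\ge0$. Write $\operatorname{Av}c_j=N^{-1}\mathbb E\sum_{j\le n}c_j$. Computing traces gives

$$
\operatorname{Av}\mu_j=\kappa(0),\qquad\operatorname{Av}\mu_j^2\le\int\kappa^2+\kappa(0)^2/\alpha. \tag{10}
$$

**Proposition 5 (Sampled filters).** *Let $\varphi\in C[0,\infty]$, and let $\psi$ be $f_0$ filtered with response $\varphi(S(\omega))$. Then*

$$
n^{-1}\mathbb E\,|\varphi(K)f_0(X)-\psi(X)|^2\to0,\qquad\operatorname{Av}\mu_j\varphi(\mu_j)\to\int S\varphi(S).
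$$

*Proof.* Both vectors in the first claim are linear in $\varphi$, and have mean square per entry at most $\kappa(0)\|\varphi\|_\infty^2$. By the Stone–Weierstrass theorem, the constants and the functions $1/(\mu+t)$ with $t>0$ span a dense subspace of $C[0,\infty]$. The claim is trivial for constants, so let $\varphi(\mu)=1/(\mu+t)$.

Then $f_0=t\psi+\kappa*\psi$. The convolution exists in mean square, because $\psi$ has a bounded spectral density. Entry $i$ of $f_0(X)-(K+t)\psi(X)$ is

$$
(\kappa*\psi)(x_i)-\frac1\alpha\sum_j\kappa(x_i-x_j)\psi(x_j).
$$

The term $j=i$ has mean square $O(\alpha^{-2})$. Given $x_i$ and $\psi$, the rest of the normalized sum has mean $(1-\frac1n)\int_\Lambda\kappa(x_i-x)\psi(x)\,dx$, and its expected conditional variance is $O(1/\alpha)$. The part of the convolution outside $\Lambda$ has mean square $O\big(\mathbb E\int_{\Lambda^c}\kappa(x_i-x)^2dx\big)$, which vanishes as $N\to\infty$. Since $\|(K+t)^{-1}\|\le1/t$, the first claim follows.

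For the second claim, take the expected inner product with $f_0(X)/n$, and use that $f_0(X)$ has covariance $\alpha K$ given $X$. ∎

**Proposition 6 (Attainable loss).** *For every $r>0$, $\limsup_{\alpha\to\infty}\mathcal L_\alpha(r)\le-\mathcal E(r)$.*

*Proof.* Let $w:\mathbb R^d\to[0,1)$ be even, continuous and compactly supported, with $-\frac12\int\log(1-w)<r$. On $[0,k]^d$, use the orthonormal basis

$$
e_\omega(x)=k^{-d/2}(\cos+\sin)(2\pi\omega\cdot x),\qquad\omega\in\mathbb Z^d/k .
$$

Put $Y_\omega=\alpha^{-1}\sum_{(x,y)\in\mathcal P_k}y\,e_\omega(x)$. Its second moment is

$$
\lambda_\omega=\mathbb E\Big(\int f_0e_\omega\Big)^2+s_\alpha+\kappa(0)/\alpha .
$$

With independent standard Gaussians $Z_\omega$, define $F=\sum_\omega F_\omega e_\omega$ by

$$
F_\omega=w(\omega)Y_\omega+\sqrt{w(\omega)(1-w(\omega))\lambda_\omega}\;Z_\omega .
$$

Then $\mathbb EF_\omega^2=\mathbb EF_\omega Y_\omega=w(\omega)\lambda_\omega$. Since Gaussians maximize entropy for a given second moment,

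$$
I(\mathcal P_k;F)\le-\tfrac12\sum_\omega\log(1-w(\omega)),
$$

which is less than $rk^d$ for large $k$.

Fix such a $k$ and let $\alpha\to\infty$. Only finitely many frequencies occur. Their coefficients $Y_\omega$ and $F_\omega$ have bounded moments of every order, and the matrix $\alpha^{-1}\sum_x e_\omega(x)e_{\omega'}(x)$ tends to the identity in every moment. Thus $\ell_k(F)$ is bounded in $L^2$, and

$$
\mathbb E\ell_k(F)+k^{-d}\sum_\omega w(\omega)\lambda_\omega\to0 .
$$

Replace $F$ by $0$ when $\|F\|_\infty>M$. This event has vanishing probability, and the replacement does not increase the information. Proposition 3(b) gives

$$
\limsup_\alpha\mathcal L_\alpha(r)\le-k^{-d}\sum_\omega w(\omega)\Big(\mathbb E\Big(\int f_0e_\omega\Big)^2+s\Big).
$$

Pair $\omega$ with $-\omega$. The part of the normalized sum that involves $f_0$ becomes

$$
\int S(\omega')\sum_\omega w(\omega)\prod_{i\le d}\operatorname{sinc}^2\big(k(\omega_i-\omega_i')\big)\,d\omega',\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.
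$$

The products sum to one over $\omega$, and they concentrate near $\omega'$ as $k\to\infty$. Hence $\limsup_\alpha\mathcal L_\alpha(r)\le-\int w(S+s)$.

Finally, take $r'<r$. The response $m(S(\omega))$ that belongs to $r'$ is integrable and bounded away from $1$. Let $w$ approximate it in $L^1$, with the same upper bound. If $r'>\gamma_s$, add to $w$ an even function with disjoint support, very small height, and integral $2(r'-\gamma_s)$. The rate $-\frac12\int\log(1-w)$ then approaches $r'$, and $\int w(S+s)$ approaches $\mathcal E(r')$. Let $r'\uparrow r$. ∎

Let $\theta_j,\zeta_j,z_j,v_j$ be the coordinates of $f_0(X),\xi,y,\mathbf f$ in an eigenbasis of $K$, each divided by $\sqrt\alpha$. Given $X$, the variables $\theta_j\sim\mathcal N(0,\mu_j)$ and $\zeta_j\sim\mathcal N(0,s_\alpha)$ are all independent, and $z_j=\theta_j+\zeta_j$. Put

$$
\lambda_j=\mu_j+s_\alpha,\qquad a_j=\mathbb E[z_jv_j\mid X]/\lambda_j .
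$$

The algorithm sees only $(X,z)$ and its seed. Gaussian conditioning on $z$ therefore gives

$$
\mathbb E[\theta_jv_j\mid X]=\mu_ja_j,\qquad\mathbb E[\zeta_jv_j\mid X]=s_\alpha a_j. \tag{11}
$$

**Proposition 7 (Fitted values).** *We have*

$$
\mathbb E\ell(\hat f)\to-\mathcal E,\qquad\mathbb E\|\hat f\|_n^2\to\mathcal E,\qquad\operatorname{Av}\lambda_ja_j\to\mathcal E,\qquad\operatorname{Av}\mu_j|a_j-m(\mu_j)|\to0 .
$$

*Proof.* By Cauchy–Schwarz, replacing $\hat f$ with $[\hat f]$ changes each of the four quantities by an amount that vanishes as $N\to\infty$. We make this replacement.

Let $q_j=\mathbb E[v_j^2\mid X]^{1/2}$. Define $r_j\in[-1,1]$ by $\mathbb E[z_jv_j\mid X]=r_jq_j\sqrt{\lambda_j}$, with $r_j=0$ if $q_j=0$, and put $t_j=r_j^2$. Then

$$
\mathbb E\ell(\hat f)=\operatorname{Av}\big[(q_j-r_j\sqrt{\lambda_j})^2-\lambda_jt_j\big]. \tag{12}
$$

Condition on $X$. A multiple of $v_j$ predicts the Gaussian variable $z_j$ with mean square error $\lambda_j(1-t_j)$. Therefore $I(z_j;v_j)\ge-\frac12\log(1-t_j)$. The $z_j$ are independent, so Proposition 1 gives

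$$
-\frac12\sum_j\log(1-t_j)\le I(z;v)\le\gamma N+o(N). \tag{13}
$$

Let $D_\alpha=u+s_\alpha$, which tends to $D>0$, and let $\Phi_j(t)=-\lambda_jt-D_\alpha\log(1-t)$. On $[0,1)$ we have $\Phi_j''\ge D_\alpha$. The minimizer and the minimum are

$$
m_j=\frac{(\mu_j-u)_+}{(\mu_j-u)_++D_\alpha},\qquad\Phi_j(m_j)=-(\mu_j-u)_++D_\alpha\log\Big(1+\frac{(\mu_j-u)_+}{D_\alpha}\Big).
$$

Replacing $D_\alpha$ by $D$ changes each of these by $O(|D_\alpha-D|)\,\mu_j$, and turns $m_j$ into $m(\mu_j)$. By Proposition 5,

$$
\operatorname{Av}\Phi_j(m_j)\to-\int(S-u)_++2D\min(\gamma,\gamma_s)=2D\gamma-\mathcal E .
$$

Combining (12), (13) and the strong convexity of $\Phi_j$, we get

$$
\mathbb E\ell(\hat f)+\mathcal E\ \ge\ \operatorname{Av}(q_j-r_j\sqrt{\lambda_j})^2+\frac{D_\alpha}2\operatorname{Av}(t_j-m_j)^2-o(1).
$$

The left side is at most $o(1)$, by Propositions 3(a) and 6 and because $\varepsilon_\alpha\to0$. So $\mathbb E\ell(\hat f)\to-\mathcal E$, and both averages on the right tend to zero.

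By (12), $\operatorname{Av}\lambda_jt_j\to\mathcal E$. The triangle inequality then gives $\mathbb E\|\hat f\|_n^2=\operatorname{Av}q_j^2\to\mathcal E$. The third claim follows from $\mathbb E\ell(\hat f)=\operatorname{Av}(q_j^2-2\lambda_ja_j)$.

Finally, $\sqrt{\lambda_j}\,|a_j-t_j|\le|q_j-r_j\sqrt{\lambda_j}|$ and $\mu_j\le\lambda_j$. By Cauchy–Schwarz and (10), each of

$$
\operatorname{Av}\mu_j|a_j-t_j|,\qquad\operatorname{Av}\mu_j|t_j-m_j|,\qquad\operatorname{Av}\mu_j|m_j-m(\mu_j)|
$$

tends to zero. ∎

Since $m(\mu)\le\min(1,\mu/D)$, Propositions 5 and 7 give

$$
\operatorname{Av}\mu_ja_j\to\int mS,\qquad\operatorname{Av}\mu_jm(\mu_j)a_j\to\int m^2S,\qquad\operatorname{Av}m(\mu_j)a_j\to\int m^2. \tag{14}
$$

**Proposition 8 (Lower bound on the variance).** *$\mathbf{Variance}\ge V-o(1)$.*

*Proof.* We apply Theorem 2 after identifying the slope and the degrees of freedom.

*The slope.* Theorem 2 and Proposition 7 give $\mathcal L_\alpha(\gamma)\to-\mathcal E(\gamma)$. By convexity, Proposition 6 and (9), for every $\delta>0$,

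$$
\liminf_\alpha\big(-\mathcal L_\alpha'(\gamma-)\big)\ge\liminf_\alpha\frac{\mathcal L_\alpha(\gamma)-\mathcal L_\alpha(\gamma+\delta)}\delta\ge2D(\gamma+\delta).
$$

So every fixed $\tau\in(0,2D)$ is admissible for large $\alpha$.

*The degrees of freedom.* If $u>0$, let $\Pi$ project onto the eigenvectors with $\mu_j>u$. By (11), $\mathrm{df}=\operatorname{Av}\mathbf 1[\mu_j>u]\,a_j$. Since $\mathbf 1[\mu_j>u]\le\mu_j/u$, Propositions 7 and 5 give $\mathrm{df}\to\int m$.

If $u=0$, then $s>0$, and we take $\Pi=I$. In this case $(1-m)S=sm$, so

$$
s_\alpha\,\mathrm{df}=\operatorname{Av}(\lambda_j-\mu_j)a_j\to\mathcal E-\int mS=s\int m+2s(\gamma-\gamma_s).
$$

In both cases, Theorem 2 and $\varepsilon_\alpha/s_\alpha\to0$ give, for each fixed $\rho$,

$$
V_\rho\ge\frac{1+\rho}2\Big(\int Dm+2s(\gamma-\gamma_s)_+\Big)-o(1). \tag{15}
$$

*The remaining noise.* Put $w_j=\mathbb E[v_j\mid\mathcal G]-\mathbb E[v_j\mid X,f_0]$. By the law of total variance,

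$$
\mathbb E\big\|\hat f-\mathbb E[\hat f\mid X,f_0]\big\|_n^2=V_\rho+\operatorname{Av}w_j^2. \tag{16}
$$

Let $\zeta_j'$ be the $j$-th coordinate of $\xi'/\sqrt\alpha$. It is $\mathcal G$-measurable, and it is $\mathcal N(0,s_\alpha)$ given $(X,f_0)$. By (11), $\mathbb E[w_j\zeta_j'\mid X]=\mathbb E[v_j\zeta_j'\mid X]$ equals $\rho s_\alpha a_j$ or $s_\alpha a_j$. Cauchy–Schwarz gives

$$
\mathbb E[w_j^2\mid X]\ge\rho^2s_\alpha a_j^2\ge\rho^2s_\alpha\big(2m(\mu_j)a_j-m(\mu_j)^2\big).
$$

By (14) and Proposition 5, $\operatorname{Av}w_j^2\ge\rho^2s\int m^2-o(1)$. The left side of (16) does not depend on $\rho$. Letting $\rho\to1$ shows that it is at least $V-o(1)$.

*From training inputs to test inputs.* The left side of (16) equals $\frac12\mathbb E\|\hat f-\hat f'\|_n^2$, where $\hat f'$ is a conditionally independent copy of $\hat f$ given $(X,f_0)$. By (3), we may replace $\|\cdot\|_n$ with $\|\cdot\|$ at cost $o(1)$. The result is $\mathbb E\|\hat f-\mathbb E[\hat f\mid X,f_0]\|^2$, which is at most $\mathbf{Variance}$. ∎

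*Proof of Theorem 1.* By (3) and Proposition 7, $\mathbb E\|\hat f\|^2\to\mathcal E$. Proposition 8 and (8) then give

$$
\mathbb E\|\bar f\|^2=\mathbb E\|\hat f\|^2-\mathbf{Variance}\le\int m^2S+o(1).
$$

The field $g$ is a function of $f_0$, and $\mathbb E\|g\|^2=\int m^2S$. By (3), Proposition 5, (11) and (14),

$$
\mathbb E\langle\bar f,g\rangle=\mathbb E\langle\hat f,g\rangle=\frac1n\mathbb E\big[\mathbf f^\top m(K)f_0(X)\big]+o(1)=\operatorname{Av}\mu_jm(\mu_j)a_j+o(1)\to\int m^2S .
$$

Expanding the square shows that $\mathbb E\|\bar f-g\|^2\to0$. Hence

$$
\mathbf{Bias}^2\to\mathbb E\|g-f_0\|^2=\int(1-m)^2S,\qquad\mathbf{Variance}\to\mathcal E-\int m^2S=V.\qquad∎
$$

*Proof of Corollary 5.* Realize the two noise vectors as conditionally independent given a Gaussian vector $\xi^*$ that has correlation $\sqrt\varrho$ with each. Then $\frac12\mathbb E\|\hat f-\hat f'\|^2$ is the expected variance of $\hat f$ given $(X,f_0,\xi^*)$. This is at most $\mathbf{Variance}$.

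For $\rho\ge\sqrt\varrho$, we can generate $\xi^*$ from $(X,\xi')$ by shrinking $\Pi\xi'$ and $(I-\Pi)\xi'$ and adding independent Gaussian noise. So the conditional variance on the training inputs is at least $V_\rho$. Apply (3) and (15) with $s=0$, and let $\rho\to1$. ∎
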